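\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Err}{Err}
\def\A{{\mathcal A}}
\def\C{{\mathcal C}}
\def\D{{\mathcal D}}
\def\E{{\mathcal E}}
\def\G{{\mathcal G}}
\def\T{{\mathcal T}}
\def\Q{{\mathsf Q}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[3]

\title{The Exact Minimax Error of Multi-Block ADMM with Blockwise Majorization for Every Fixed Order of Updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized alternating direction method of multipliers (ADMM) of Li, Zhang and Xiao [{\tt arXiv:2204.01315}] majorizes the smooth terms of a linearly constrained convex problem and then visits the blocks in a symmetric Gauss--Seidel (sGS) order. This paper determines what these two devices cost. We allow any number of nonsmooth blocks, block diagonal majorizing operators, and any order of gradient evaluations and block subproblems that is fixed in advance. The error is the exact penalty gap, in the worst case over all dimensions and all problems with a Karush--Kuhn--Tucker point within given radii. We prove that the minimax error equals the value of an explicit semidefinite program of size polynomial in the number of calls and blocks. An ADMM with majorization attains this value, and no method with the same order, even a randomized one, does better. Three consequences follow. For separable smooth terms and any periodic order with one gradient per block and iteration, majorization adds to the optimal iteration count the iteration count of the optimized gradient method, up to an absolute additive constant. For two groups with equally many blocks, sGS sweeps are as good as joint minimization over each group, although every block may be nonsmooth. Without smooth terms, the cyclic order is asymptotically optimal among all fixed orders of $n$ blocks, and for equally many subproblems the error of the sGS order is asymptotically larger by the factor $\sqrt{3(n-1)/(n+1)}$.
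\end{abstract}

\section{Introduction}\label{sec1}
Let $\mathbb X_1,\ldots,\mathbb X_n$, with $n\ge2$, and $\mathbb Z$ be Euclidean spaces, and let $I_1,\ldots,I_p$, with $p\ge0$, be disjoint nonempty subsets of $\{1,\ldots,n\}$, called groups. Let each $h_i:\mathbb X_i\to(-\infty,+\infty]$ be closed, proper and convex, and let each $f_a$ be a smooth convex function of $x_{I_a}=(x_i)_{i\in I_a}$. We study the problem
\begin{equation}\label{prob}
\min_{x}\ \Big\{F(x):=\sum_{a=1}^p f_a(x_{I_a})+\sum_{i=1}^n h_i(x_i)\ \Big|\ \sum_{i=1}^n(\A_i^*x_i-c_i)=0\Big\},
\end{equation}
where $\A_i:\mathbb Z\to\mathbb X_i$ is linear and $c_i\in\mathbb Z$. Only the sum of the $c_i$ matters for \eqref{prob}; each $c_i$ serves as an initial guess for $\A_i^*x_i$. For $n=p=2$ this is the two-block ``nonsmooth + smooth'' problem of Li, Zhang \& Xiao \cite{LZX}.

The standard method for two blocks is the ADMM, see Gabay \& Mercier \cite{GM}. Eckstein \& Bertsekas \cite{EB} added relaxation, and Xiao et al. \cite{XCL} added semi-proximal terms to the relaxed method. Two further devices make the subproblems tractable. The first is majorization, in which a smooth term is replaced by a quadratic model built from one gradient, as in Li et al. \cite{LST}. The second is decomposition into small blocks. Since the direct extension of the ADMM to three blocks can diverge \cite{CHYY}, one either corrects the sweep \cite{HTY} or uses the sGS decomposition theorem \cite{sGS}, which requires all blocks of a group but one to be quadratic. The method G-ADMM-M of \cite{LZX} combines all of this. With two groups of $s$ blocks, one of its iterations uses the data in the order
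\begin{equation}\label{sgs}
\nabla f_1,\quad h_s\to\cdots\to h_1\to\cdots\to h_s,\quad \nabla f_2,\quad h_{2s}\to\cdots\to h_{s+1}\to\cdots\to h_{2s}.
\end{equation}
Convergence is proved in \cite{LZX} under a summability condition on the iterates, and the iteration complexity is left for further research.

For two blocks, much is known about orders of magnitude. Ouyang et al. \cite{OCLP} reduced the contribution of the smooth term after $N$ iterations to $O(1/N^2)$. The contribution $O(1/N)$ of the coupling cannot be improved, by the lower bounds of Woodworth \& Srebro \cite{WS}, Li \& Lin \cite{LL} and, in a matrix-vector model, Ouyang \& Xu \cite{OX}. The paper \cite{WS} also treats sums of many functions. Zhang et al. \cite{ZLZ} recently obtained an $O(1/N)$ Karush--Kuhn--Tucker (KKT) residual for a Halpern-accelerated majorized ADMM. Exact results are scarcer. The optimized gradient method of Kim \& Fessler \cite{KF} is exactly optimal for one smooth function, as shown by Drori \cite{Drori}. Jang et al. \cite{JDR} found the exactly optimal method for one smooth and one nonsmooth function with the help of a nonconvex design problem. Nguyen et al. \cite{NSJM} computed exact rates of two given splitting methods, and Chen et al. \cite{CSYZZ} found the minimax KKT residual among linear-span schemes built on the linearized ADMM mapping. These results do not say how many iterations majorization really costs, or whether \eqref{sgs} is a good way to spend the subproblems. Neither question can be decided by bounds that hold only up to constant factors.

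Our purpose is to answer such questions for all orders at once. We call a sequence of gradient evaluations and subproblems, fixed in advance, a \emph{schedule}. We attach to each block a ``clock'' which runs from $0$ to $1$ and may advance only when that block is visited. Under Assumption \ref{ass}, and for the exact penalty gap \eqref{err}, Theorem \ref{main} shows that the minimax error of a schedule is
\[
\min_{\text{clocks}}\ \Big\{rD\,\omega+\tfrac12R^2\varepsilon\Big\}.
\]
Here $R$, $D$ and $r$ bound a KKT point, $\omega$ is the largest spread of the clocks, and $\varepsilon$ measures, through $4\times4$ linear matrix inequalities, how fast the clocks advance between gradient evaluations. Thus the design of an optimal method is a convex problem. Its solutions give algorithms and its dual gives hard instances. From this formula we derive the price of majorization for separable smooth terms (Theorem \ref{price}), the asymptotically best fixed order for problems without smooth terms (Theorem \ref{cyclic}), and a minimax counterpart of the sGS decomposition theorem for the order \eqref{sgs} in which all blocks may be nonsmooth (Theorem \ref{sgsthm}).

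Several of our tools are borrowed. The algorithm maintains quadratic models in the spirit of Nesterov's estimate sequences \cite{Nes}, and it treats a gradient evaluation as a step on the conjugate function, as Lan \& Zhou \cite{LZ} do. The hard instances are maxima of affine functions, following Nemirovski \& Yudin \cite{NY}; their smoothing and random rotation follow \cite{DG,WS}. Exact lower bounds from chains of hidden directions go back to \cite{Drori,DT,JDR}. What is new here is the clock formula, the duality which makes it exact for every schedule, and its consequences.

The paper is arranged as follows. Section \ref{sec2} fixes the model, states the algorithm and proves its basic properties. Section \ref{sec3} contains the matching upper and lower bounds. Section \ref{sec4} applies them to majorization and to the order of the blocks, and Section \ref{sec5} closes with some remarks.

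\section{A multi-block ADMM with majorization}\label{sec2}
We first describe the problems. Fix $n$, the groups, and numbers $R,D,r>0$.

\begin{assumption}\label{ass}
There are given a point $x^0$ and self-adjoint operators $\widehat\Sigma_i\succeq0$ with $\widehat\Sigma_i+\A_i\A_i^*\succ0$, where $\widehat\Sigma_i=0$ if $i$ is in no group, such that for all $a$, $x$ and $x'$,
\begin{equation}\label{maj}
0\le f_a(x)-f_a(x')-\langle\nabla f_a(x'),x-x'\rangle\le\frac12\sum_{i\in I_a}\|x_i-x_i'\|^2_{\widehat\Sigma_i}.
\end{equation}
Problem \eqref{prob} has a solution $\bar x$ with a Lagrange multiplier $\bar z$ such that
\[
\sum_i\|\bar x_i-x_i^0\|_{\widehat\Sigma_i}^2\le R^2,\qquad\sum_i\|\A_i^*\bar x_i-c_i\|^2\le D^2,\qquad\|\bar z\|\le r.
\]
\end{assumption}

We measure the quality of a point by the exact penalty gap
\begin{equation}\label{err}
\Err(x):=F(x)-F(\bar x)+r\Big\|\sum_i(\A_i^*x_i-c_i)\Big\|\ \ge0.
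\end{equation}
If $r\ge2\|\bar z\|$, then $\Err(x)\le\delta$ gives $|F(x)-F(\bar x)|\le\delta$ and a constraint violation of at most $2\delta/r$.

A method knows $R,D,r$, $x^0$ and all $\A_i,c_i,\widehat\Sigma_i$. It learns about the functions through two kinds of calls.
\begin{itemize}
\item A \emph{call of $f_a$} returns the value and the gradient of $f_a$ at a chosen point.
\item A \emph{call of $h_i$} returns the minimizer of $h_i$ plus a chosen strongly convex quadratic function, together with the value of $h_i$ there.
\end{itemize}
A schedule prescribes which function is called at each time $t=1,\ldots,T$. We write $\C_i$ for the set of times at which $h_i$ is called, and we assume that it is nonempty. The queries and the output may be arbitrary measurable functions of the earlier answers and of a random seed. In particular, all penalties, relaxation factors, proximal terms and correction steps are allowed. The \emph{minimax error} $\E^*$ of the schedule is the infimum of all $\delta$ for which some method achieves $\Err\le\delta$ with probability at least $1/2$ on every problem, of any dimension, that satisfies Assumption \ref{ass}.

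A \emph{timing} of the schedule consists of the following numbers:
\begin{itemize}
\item for each block, a clock $0=\Lambda_i^0\le\cdots\le\Lambda_i^T=1$ whose increments $\lambda_i^t=\Lambda_i^t-\Lambda_i^{t-1}$ vanish for $t\notin\C_i$;
\item for each group, a sequence $0=M_a^0\le\cdots\le M_a^T\le1$ whose increments $\mu_a^t=M_a^t-M_a^{t-1}$ vanish unless $f_a$ is called at time $t$;
\item for each call $t$ of $f_a$, a number $\nu^t\in[0,M_a^t]$.
\end{itemize}
The timings form a compact convex set. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the vectors with zero sum, and define
\[
\Q(\varepsilon,\ell,M,\mu,\nu):=\begin{pmatrix}\varepsilon&\ell-M&0&\mu\\ \ell-M&1&M-1&-\nu\\ 0&M-1&1&-\mu\\ \mu&-\nu&-\mu&2\nu\end{pmatrix}.
\]
For four vectors in a Euclidean space we write $\Q[e_1,e_2,e_3,e_4]=\sum_{j,k}\Q_{jk}\langle e_j,e_k\rangle$. The central object of this paper is the semidefinite program
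\begin{equation}\label{sdp}
\begin{array}{rll}
\Gamma:=\min& rD\,\omega+\frac12R^2\varepsilon&\text{over all timings and }\omega,\varepsilon\ge0\\[2mm]
\text{s.t.}&\|\Pi\Lambda^t\|\le\omega&\text{for all }t,\\[1mm]
&\Q(\varepsilon,\Lambda_i^t,M_a^t,\mu_a^t,\nu^t)\succeq0&\text{for all }a,\text{ all calls $t$ of $f_a$ and all }i\in I_a,\\[1mm]
&\Q(\varepsilon,1,M_a^T,0,0)\succeq0&\text{for all }a.
\end{array}
\end{equation}
We put $\Gamma=+\infty$ if it is infeasible; otherwise the minimum is attained. Every feasible point has $\omega>0$, because only one clock moves at a time. If $p\ge1$ it also has $\varepsilon>0$. Indeed, otherwise the first rows of all the matrices would vanish, which gives both $M_a^T=0$ and $M_a^T=1$.

We need two elementary lemmas before stating the algorithm. For given $\varepsilon>0$ let
\[
H(\ell,x):=\varepsilon x(2-x)-(\ell-x)^2.
\]

\begin{lemma}\label{lemQ}
Let $\varepsilon>0$, $\ell\in[0,1]$, $0\le\mu\le M\le1$ and $\nu\ge0$. Then $\Q(\varepsilon,\ell,M,\mu,\nu)\succeq0$ if and only if
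\begin{equation}\label{Hcond}
H(\ell,M-\mu+\theta\mu)\ge2\varepsilon\nu\,\theta(1-\theta)\qquad\text{for all }\theta\in\mathbb R.
\end{equation}
If this holds, it also holds with $\nu$ replaced by $\max\{\nu,\mu\}$. Moreover, every feasible point of \eqref{sdp} satisfies
\begin{equation}\label{Hall}
H(\Lambda_i^t,M_a^t)\ge0\qquad\text{for all $t$, all $a$ and all }i\in I_a.
\end{equation}
\end{lemma}
\begin{proof}
By homogeneity and continuity it suffices to test $\Q$ on the vectors $(w,1,\gamma,1-\theta)$. With $x=M-\mu+\theta\mu$, the value of the form is
\[
\varepsilon w^2+2(\ell-x)w+\gamma^2-2(1-x)\gamma+1-2\nu\theta(1-\theta).
\]
Minimizing over $w$ and $\gamma$ gives \eqref{Hcond}.

Increasing $\nu$ preserves \eqref{Hcond} for $\theta\notin(0,1)$. Let $\theta\in(0,1)$ and $\mu>0$. We have $H(\ell,x)=(1+\varepsilon)(x-x_-)(x_+-x)$, where
\[
(1+\varepsilon)(x_+-x_-)=2\sqrt{\varepsilon^2+\varepsilon\ell(2-\ell)}\ge2\varepsilon.
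\]
The cases $\theta=0,1$ of \eqref{Hcond} give $[M-\mu,M]\subseteq[x_-,x_+]$. Hence $x-x_-\ge\theta\mu$ and $x_+-x\ge(1-\theta)\mu$, and so
\[
H(\ell,x)\ge2\varepsilon\Big(\frac1{x-x_-}+\frac1{x_+-x}\Big)^{-1}\ge2\varepsilon\mu\,\theta(1-\theta).
\]
This proves the second claim. Finally, \eqref{Hall} is trivial for $t=0$. By \eqref{Hcond} it holds for $t=T$, and just before and just after each call of $f_a$. In between, $M_a^t$ is constant, $\Lambda_i^t$ is monotone and $H$ is concave in $\ell$.
\end{proof}

\begin{lemma}\label{lemstep}
Let $A,\lambda>0$ and $B,C\in\mathbb R$ satisfy $C^2\le AB$ and $(C+\lambda)^2\le AB$. Then $B>0$, and with $\varsigma=\sqrt{A/B}$ we have, for all vectors $W,X,d$,
\[
\frac A2\|W\|^2+C\langle W,X\rangle+\frac B2\|X\|^2+\lambda\langle\varsigma d-X,d-W\rangle\ge0.
\]
\end{lemma}
\begin{proof}
Since $C$ and $C+\lambda$ are not both zero, $B>0$. The first three terms equal
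\[
\frac1{4\varsigma}\Big((\sqrt{AB}+C)\|\varsigma W+X\|^2+(\sqrt{AB}-C)\|\varsigma W-X\|^2\Big),
\]
and the last is at least $-\frac{\lambda}{4\varsigma}\|\varsigma W-X\|^2$. It remains to note that $\sqrt{AB}+C\ge0$ and $\sqrt{AB}-C\ge\lambda$.
\end{proof}

Next we normalize the smooth terms. Let $G_i=\widehat\Sigma_i^{1/2}$, and for a fixed group let $G$ be the block diagonal operator formed by these. By \eqref{maj}, $f_a$ is affine on every line with direction in $\ker G$, and by convexity it has the same slope on parallel lines. Hence the projection $l=(l_i)_{i\in I_a}$ of $\nabla f_a(x)$ onto $\ker G$ does not depend on $x$, and
\[
f_a(x)=\phi_a(Gx)+\langle l,x\rangle,\qquad\phi_a(u):=f_a(G^\dagger u).
\]
The function $\phi_a$ is convex with a $1$-Lipschitz gradient, and one call of $f_a$ yields $l$ and one gradient of $\phi_a$. Let $\D_a(w,\xi)=\phi_a(w)+\phi_a^*(\xi)-\langle w,\xi\rangle$. The conjugate $\phi_a^*$ is $1$-strongly convex, and $u\in\partial\phi_a^*(g)$ for $g=\nabla\phi_a(u)$. Therefore
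\begin{equation}\label{FY}
\D_a(w,\xi)\ge\D_a(w,g)+\langle\xi-g,u-w\rangle+\tfrac12\|\xi-g\|^2,\qquad\D_a(w,\xi)\ge\tfrac12\|\xi-\nabla\phi_a(w)\|^2,
\end{equation}
where the second inequality is the case $u=w$ of the first.

The algorithm keeps a quadratic function $U(v,z)$, defined for $v\in\mathbb Z^n$ with $\sum_iv_i=0$ and $z\in\mathbb Z$. For each group it also keeps quadratic functions $B_a(w,\xi)$ and $L_a(w,\xi,\gamma)$, and it sets
\[
V_a(w,\xi,\gamma):=B_a(w,\xi)+L_a(w,\xi,\gamma)+\frac{1-M_a}2\|\xi-\gamma\|^2,
\]
where $M_a=M_a^t$ after time $t$.

\begin{framed}
\noindent{\bf Algorithm: C-ADMM-M (Clocked ADMM with Majorization).}
\vskip1mm\hrule\vskip1mm
\begin{itemize}
\item[Step 0.] Take a feasible point of \eqref{sdp}. By Lemma \ref{lemQ} we may assume $\nu^t\ge\mu_a^t$ at every call of $f_a$. Put $\sigma=\omega r/D$, $\tau=\omega D/r$, $q^t=\Pi\Lambda^t$, $\varrho=1-1/n$ and
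\[
U=\frac\sigma2\sum_i\|v_i\|^2+\frac\tau2\|z\|^2,\qquad B_a=\frac\varepsilon2\sum_{i\in I_a}\|w_i-G_ix_i^0\|^2,\qquad L_a=0.
\]
\item[Step 1.] For $t=1,\ldots,T$, let $(\widetilde v,\widetilde z)$ and $(\widetilde w,\widetilde\xi,\widetilde\gamma)$ be the least-norm minimizers of the current $U$ and $V_a$, and do the following. A call with $\nu^t=0$ or $\lambda_i^t=0$, respectively, is ignored.

(a) At a call of $f_a$, put $\pi=(\nu^t-\mu_a^t)/M_a^{t-1}\in[0,1]$, with $0/0=0$. Compute
\[
u^t=\widetilde w+\frac1{\nu^t}\Big(\pi\nabla_\xi L_a(\widetilde w,\widetilde\xi,\widetilde\gamma)+\mu_a^t(\widetilde\xi-\widetilde\gamma)\Big),\qquad g=\nabla\phi_a(u^t),
\]
and replace $L_a(w,\xi,\gamma)$ by
\begin{equation}\label{Lupd}
\begin{array}{l}
(1-\pi)L_a(w,\xi,\gamma)+\pi L_a(w,g,\gamma)+\frac12\mu_a^t\|g-\gamma\|^2\\[2mm]
\qquad{}+\nu^t\big(\langle\xi-g,u^t-w\rangle+\frac12\|\xi-g\|^2\big).
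\end{array}
\end{equation}

(b) At a call of $h_i$ with $i\in I_a$, put
\[
\varepsilon_t=\sqrt{\frac{\varepsilon}{M_a^t(2-M_a^t)}},\qquad\sigma_t=\frac{\sigma}{\sqrt{(q_i^t)^2+\varrho(\omega^2-\|q^t\|^2)}},
\]
and compute
\begin{equation}\label{sub}
\left\{\begin{array}{l}
x_i^t=\argmin_x\big\{h_i(x)+\langle l_i+G_i\widetilde\xi_i+\A_i\widetilde z,x\rangle+\frac{\varepsilon_t}2\|G_ix-\widetilde w_i\|^2\\[1mm]
\hspace{35mm}{}+\frac{\sigma_t}2\|\A_i^*x-c_i-\widetilde v_i\|^2\big\},\\[2mm]
b^t=\widetilde\xi_i+\varepsilon_t(G_ix_i^t-\widetilde w_i),\qquad\zeta^t=\widetilde z+\sigma_t(\A_i^*x_i^t-c_i-\widetilde v_i).
\end{array}\right.
\end{equation}
Add $\lambda_i^t\langle b^t-\xi_i,G_ix_i^t-w_i\rangle$ to $B_a$ and $\lambda_i^t\langle\zeta^t-z,\A_i^*x_i^t-c_i-v_i\rangle$ to $U$. If $i$ is in no group, omit everything that involves $l_i$, $G_i$, $\varepsilon_t$ or $B_a$.
\item[Step 2.] Output $\widehat x_i=\sum_t\lambda_i^tx_i^t$ for $i=1,\ldots,n$.
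\end{itemize}
\end{framed}

The subproblem in \eqref{sub} has the usual ``nonsmooth + quadratic'' form, with the operator $\varepsilon_t\widehat\Sigma_i+\sigma_t\A_i\A_i^*\succ0$. By induction, the terms of degree two in $L_a$ are $M_a(\frac12\|\xi\|^2-\langle\xi,w\rangle+\frac12\|\gamma\|^2)$. Hence, after time $t$, the terms of degree two in $U$ and $V_a$ are
\begin{equation}\label{deg2}
\frac\sigma2\sum_i\|v_i\|^2+\Big\langle z,\sum_iq_i^tv_i\Big\rangle+\frac\tau2\|z\|^2\qquad\text{and}\qquad\frac12\sum_{i\in I_a}\Q(\varepsilon,\Lambda_i^t,M_a^t,0,0)[w_i,\xi_i,\gamma_i,0].
\end{equation}
All coefficients here are scalars. So the algorithm stores only a few vectors per block, and the minimizers in Step 1 are linear combinations of them. The next lemma shows that these minimizers exist, since a nonnegative quadratic function attains its minimum.

\begin{lemma}\label{leminv}
Suppose that Assumption \ref{ass} holds. Then C-ADMM-M is well defined, and at all times $U\ge0$, $V_a\ge0$ and
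\begin{equation}\label{Lbound}
L_a(w,\xi,\nabla\phi_a(w))\le M_a\D_a(w,\xi)\qquad\text{for all $w$ and all }\xi\in\dom\phi_a^*.
\end{equation}
\end{lemma}
\begin{proof}
The claims hold initially. Assume that they hold before time $t$.

Consider first a call of $f_a$, and write $M=M_a^t$, $\mu=\mu_a^t$, $\nu=\nu^t$. Note that $\pi M_a^{t-1}+\mu=\nu$ and $(1-\pi)M_a^{t-1}=M-\nu$. By \eqref{Lbound} and \eqref{FY}, at $\gamma=\nabla\phi_a(w)$ the function \eqref{Lupd} is at most
\[
(M-\nu)\D_a(w,\xi)+\nu\Big(\D_a(w,g)+\langle\xi-g,u^t-w\rangle+\tfrac12\|\xi-g\|^2\Big)\le M\D_a(w,\xi).
\]
So \eqref{Lbound} is preserved. Now keep $u^t$ fixed, and regard the new $V_a$ as a quadratic function $V^+$ of the four variables $(w,\xi,\gamma,g)$. Its terms of degree two are $\frac12\sum_{i\in I_a}\Q(\varepsilon,\Lambda_i^t,M,\mu,\nu)[w_i,\xi_i,\gamma_i,g_i]$, so $V^+$ is convex. On the subspace $g=\xi$ it coincides with the old $V_a$. Hence the point $(\widetilde w,\widetilde\xi,\widetilde\gamma,\widetilde\xi)$ is stationary along this subspace. At this point we also have, in terms of the old $V_a$ and $L_a$,
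\[
\nabla_\xi V^+=\nabla_\xi V_a-\pi\nabla_\xi L_a-\mu(\widetilde\xi-\widetilde\gamma)+\nu(u^t-\widetilde w)=0,
\]
by the choice of $u^t$. Thus the point minimizes $V^+$, and $V^+\ge\min V_a\ge0$ whichever gradient is returned.

Consider next a call of $h_i$ with $\lambda=\lambda_i^t>0$. A quadratic function equals its minimum value plus its terms of degree two, evaluated at the displacement from a minimizer. Minimizing in \eqref{deg2} over all variables other than $W=w_i-\widetilde w_i$ and $X=\xi_i-\widetilde\xi_i$, we obtain
\[
V_a\ge\frac\varepsilon2\|W\|^2+(\Lambda_i^{t-1}-M_a^t)\langle W,X\rangle+\frac{M_a^t(2-M_a^t)}2\|X\|^2.
\]
The hypotheses of Lemma \ref{lemstep} are \eqref{Hall} at the times $t-1$ and $t$. In particular $M_a^t>0$, so $f_a$ has already been called and $l_i$ is known. The lemma, with $\varsigma=\varepsilon_t$ and $d=G_ix_i^t-\widetilde w_i$, shows that the new $V_a$ is nonnegative.

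For $U$, split $v-\widetilde v$ and $q=q^{t-1}$ into their parts along $\Pi e_i$ and orthogonal to it, where $e_i$ is the $i$-th unit vector and $\|\Pi e_i\|^2=\varrho$. Minimize over the orthogonal part of $v-\widetilde v$ and use $\sigma\tau=\omega^2$. With $W=v_i-\widetilde v_i$ and $X=z-\widetilde z$, this gives $U\ge\frac A2\|W\|^2+C\langle W,X\rangle+\frac B2\|X\|^2$, where
\[
A=\frac\sigma\varrho,\qquad C=\frac{q_i}\varrho,\qquad B=\frac1\sigma\Big(\omega^2-\|q\|^2+\frac{q_i^2}\varrho\Big),\qquad AB-C^2=\frac{\omega^2-\|q\|^2}\varrho\ge0.
\]
Replacing $q^{t-1}$ by $q^t=q^{t-1}+\lambda\Pi e_i$ leaves $B$ unchanged and turns $C$ into $C+\lambda$. So Lemma \ref{lemstep} applies with $\varsigma=\sigma_t$ and $d=\A_i^*x_i^t-c_i-\widetilde v_i$, and the new $U$ is nonnegative.
\end{proof}

\section{Complexity analysis}\label{sec3}
We start with the error bound for the algorithm.

\begin{lemma}\label{lemup}
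Suppose that Assumption \ref{ass} holds. For every feasible point of \eqref{sdp}, the output of C-ADMM-M satisfies $\Err(\widehat x)\le rD\omega+\frac12R^2\varepsilon$.
\end{lemma}
\begin{proof}
The optimality condition in \eqref{sub} is $-l_i-G_ib^t-\A_i\zeta^t\in\partial h_i(x_i^t)$. With Jensen's inequality it gives
\begin{equation}\label{up1}
h_i(\widehat x_i)-h_i(\bar x_i)+\langle l_i,\widehat x_i-\bar x_i\rangle\le-\sum_t\lambda_i^t\langle G_ib^t+\A_i\zeta^t,x_i^t-\bar x_i\rangle.
\end{equation}
For a group $a$ let $w=G\bar x_{I_a}$, $\widehat u=G\widehat x_{I_a}$, $\xi=\nabla\phi_a(\widehat u)$ and $\gamma=\nabla\phi_a(w)$. By Lemma \ref{leminv} and \eqref{FY},
\[
0\le V_a(w,\xi,\gamma)\le B_a(w,\xi)+\D_a(w,\xi)=B_a(w,\xi)+\phi_a(w)-\phi_a(\widehat u)+\langle\xi,\widehat u-w\rangle.
\]
Since $\sum_t\lambda_i^t=1$, the terms containing $\xi$ cancel, and we are left with
\begin{equation}\label{up2}
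\phi_a(\widehat u)-\phi_a(w)\le\sum_{i\in I_a}\Big(\frac\varepsilon2\|\bar x_i-x_i^0\|^2_{\widehat\Sigma_i}+\sum_t\lambda_i^t\langle G_ib^t,x_i^t-\bar x_i\rangle\Big).
\end{equation}
Finally, $U\ge0$ at $v_i=\A_i^*\bar x_i-c_i$ and any $z$ with $\|z\|\le r$ gives
\begin{equation}\label{up3}
\Big\langle z,\sum_i(\A_i^*\widehat x_i-c_i)\Big\rangle\le\frac{\sigma D^2+\tau r^2}2+\sum_{i,t}\lambda_i^t\langle\A_i\zeta^t,x_i^t-\bar x_i\rangle.
\end{equation}
Add \eqref{up1} over $i$, \eqref{up2} over $a$, and \eqref{up3}. Then maximize over $z$ and use $\sigma D^2=\tau r^2=rD\omega$.
\end{proof}

For the lower bound we allow slightly more general schedules. A \emph{joint call} of a set $J$ of blocks returns the minimizer of $\sum_{i\in J}h_i(x_i)$ plus a chosen strongly convex quadratic function of $x_J$, together with the values of these $h_i$. Its time belongs to $\C_i$ for every $i\in J$, and $\Gamma$ is still defined by \eqref{sdp}.

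The dual of \eqref{sdp} is described by the following objects. Let $\T_a$ consist of $T+1$ and the times at which $f_a$ is called. A \emph{configuration} consists of mutually orthogonal nonzero subspaces $E_1,\ldots,E_{T+1}$ of some $\mathbb R^{d_0}$ and of
\begin{itemize}
\item vectors $z^t,v_1^t,\ldots,v_n^t\in E_t$ with $\sum_iv_i^t=0$, for $t\le T$;
\item vectors $w_i^t,\xi_i^t,\gamma_i^t,\alpha_i^t\in E_t$ for $i\in I_a$ and $t\in\T_a$, with $\alpha_i^{T+1}=\xi_i^{T+1}$.
\end{itemize}
Vectors not listed are zero. A missing superscript means the sum over all $t$, the superscripts $\le t$ and $<t$ mean partial sums, and a subscript $a$ means the tuple over $i\in I_a$. We require
\begin{equation}\label{budget}
\sum_i\|w_i\|^2\le R^2,\qquad\sum_i\|v_i\|^2\le D^2,\qquad\|z\|\le r.
\end{equation}
Put $g_a^t=\xi_a^{<t}+\alpha_a^t$ and $\chi_a^t=\max\{0,\langle\alpha_a^t,\alpha_a^t-\xi_a^t\rangle\}$, and define the affine functions
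\[
P_i^t(u,y)=-\langle\xi_i^{\le t},u\rangle-\langle z^{\le t},y\rangle,\qquad S_a^t(u)=\langle g_a^t,u\rangle+\sum_{t'\ge t}\chi_a^{t'}.
\]
The \emph{gain} of the configuration is
\begin{equation}\label{gain}
\G=-\sum_i\max_{t\in\C_i}P_i^t(w_i,v_i)-\sum_a\Big(\max_{t\in\T_a}S_a^t(w_a-\gamma_a)+\tfrac12\|\gamma_a\|^2+\tfrac12\|\xi_a\|^2\Big).
\end{equation}

\begin{lemma}\label{lemdual}
For every schedule, possibly with joint calls, and every $\delta<\Gamma$, there is a configuration with $\G>\delta$ for which the inequalities \eqref{budget} are strict.
\end{lemma}
\begin{proof}
Put $M_a^{T+1}=1$, $\mu_a^{T+1}=1-M_a^T$ and $\nu^{T+1}=0$. Write the maxima in \eqref{gain} as maxima over the probability vectors $(\lambda_i^t)_{t\in\C_i}$ and $(\mu_a^t)_{t\in\T_a}$. The total weight of $\chi_a^t$ is then $M_a^t$. We have $\chi_a^{T+1}=0$, and for $t\le T$ the number $M_a^t\chi_a^t$ is the maximum of $\nu^t\langle\alpha_a^t,\alpha_a^t-\xi_a^t\rangle$ over $\nu^t\in[0,M_a^t]$. For $i\in I_a$ and $t\in\T_a$, the terms containing $(w,\xi,\gamma,\alpha)=(w_i^t,\xi_i^t,\gamma_i^t,\alpha_i^t)$ add up to
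\[
(1-\Lambda_i^{t-1})\langle\xi,w\rangle-\big\langle\mu_a^t\alpha+(1-M_a^t)\xi,\,w-\gamma\big\rangle-\nu^t\langle\alpha,\alpha-\xi\rangle-\tfrac12\|\gamma\|^2-\tfrac12\|\xi\|^2.
\]
Using also $\sum_iv_i^t=0$, we see that $\G$ is the minimum over all timings of
\begin{equation}\label{bil}
-\sum_{t\le T}\Big\langle z^t,\sum_i\Lambda_i^{t-1}v_i^t\Big\rangle-\frac12\sum_a\sum_{t\in\T_a}\sum_{i\in I_a}\Q(0,\Lambda_i^{t-1},M_a^t,\mu_a^t,\nu^t)[w_i^t,\xi_i^t,\gamma_i^t,\alpha_i^t].
\end{equation}
Here $\Lambda_i^{t-1}=\Lambda_i^t$ at a call of $f_a$. For $t=T+1$, since $\alpha_i^t=\xi_i^t$, the matrix may be replaced by $\Q(0,1,M_a^T,0,0)$.

The expression \eqref{bil} is affine in the timing. It is linear in the Gram matrices of the vectors in each $E_t$, and these Gram matrices range over a convex set. By Sion's theorem \cite{Sion}, the supremum and the minimum of a continuous biaffine function on a product of convex sets may be exchanged if the minimum is over a compact set. So $\sup\G$ is the minimum over timings of the supremum of \eqref{bil} over configurations.

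Fix a timing. Concentrating $z$ and $v$ at a single time makes the first term of \eqref{bil} equal to $rD\max_t\|\Pi\Lambda^t\|$. Suppose next that some $\varepsilon\ge0$ violates one of the matrix inequalities in \eqref{sdp}. Then there are scalars $w,\xi,\gamma,\alpha$ with $-\Q(0,\ldots)[w,\xi,\gamma,\alpha]>\varepsilon w^2$ for the corresponding matrix. Scale them so that $|w|=R$, or by a large factor if $w=0$. This makes the second term of \eqref{bil} larger than $\frac12R^2\varepsilon$. The second term can also be made zero. Hence its supremum is at least $\frac12R^2$ times the least feasible $\varepsilon$, and it is infinite if there is none. The two terms involve separate vectors, so $\sup\G\ge\Gamma$. Since $\G$ is homogeneous of degree two, a slight shrinking of all vectors makes \eqref{budget} strict.
\end{proof}

We now turn a configuration into a hard problem. It is built so that the call at time $t$ reveals nothing about $E_{t+1},\ldots,E_{T+1}$.

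\begin{lemma}\label{lemlow}
Consider any schedule, possibly with joint calls, any $\delta<\Gamma$, any $\beta\in(0,1)$ and any randomized method. There is a problem satisfying Assumption \ref{ass} on which the output has $\Err>\delta$ with probability at least $1-\beta$.
\end{lemma}
\begin{proof}
\emph{The problem.} Take the configuration of Lemma \ref{lemdual}, and embed it in $\mathbb R^d$ by a uniformly random linear isometry $O$. Let $\eta>0$ be small. Choose nonzero vectors $o_1^*,\ldots,o_n^*\in E_{T+1}$ of norm at most $\eta$ with zero sum; they are chosen before the embedding. The $i$-th block is $x_i=(u_i,y_i,o_i)\in(\mathbb R^d)^3$, where $u_i$ is omitted if $i$ is in no group. Put $x^0=0$, $c_i=0$ and $\A_i^*x_i=(y_i,o_i)$, and let $\widehat\Sigma_i$ be the projection onto $u_i$. Define
\begin{align*}
\psi_a(u)&=\max\Big\{K\|u\|-K',\ \max_{t\in\T_a}\big(S_a^t(u)-\eta t\big)\Big\},\qquad f_a(x_{I_a})=\min_{u'}\Big\{\psi_a(u')+\tfrac12\|u_{I_a}-u'\|^2\Big\},\\
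h_i(x_i)&=\max\Big\{\max_{t\in\C_i}\big(P_i^t(u_i,y_i)-\eta t\big),\ P_i^{T+1}(u_i,y_i)-\eta(T+1)-K'\langle o_i^*,o_i\rangle\Big\}.
\end{align*}
The formula for $h_i$ applies on the set
\[
\|u_i\|\le\|w_i\|+\eta,\qquad\|y_i\|\le\|v_i\|+\eta,\qquad\|o_i\|\le\|o_i^*\|,
\]
and $h_i=+\infty$ elsewhere. The constant $K$ exceeds all $\|g_a^t\|$. The constant $K'$ is so large that the pieces containing it are inactive at $w_a-\gamma_a$ and at $x_i^*:=(w_i,v_i,o_i^*)$, respectively. These constants do not depend on $d$ or $O$. The point $x^*$ is feasible, and taking $u'=w_a-\gamma_a$ in the definition of $f_a$ gives
\begin{equation}\label{Fstar}
F(x^*)\le-\G-\frac12\sum_a\|\xi_a\|^2.
\end{equation}

\emph{Assumption \ref{ass} holds.} We have $\widehat\Sigma_i+\A_i\A_i^*=I$, and \eqref{maj} holds because $f_a$ is a Moreau envelope. For small $\eta$, every point of $\dom F$ satisfies the bounds with $R$ and $D$. For every $(u_i,y_i)$ the function $h_i$ is minimized by $o_i=o_i^*$, and $\sum_io_i^*=0$. So we may fix $o_i=o_i^*$ and give the constraint $\sum_io_i=0$ the multiplier zero. The remaining problem has a compact domain with the feasible point $0$ in its interior. It therefore has a solution $(\bar u,\bar y)$ and a multiplier $\bar z$. The optimality condition in $y_i$ reads $\bar z=z_i'-\vartheta_i\bar y_i$, where $\vartheta_i\ge0$ and $z_i'$ is a convex combination of the vectors $z^{\le t}$. Since $\sum_i\bar y_i=0$, some $i$ has $\langle\bar z,\bar y_i\rangle\ge0$. For this $i$ we get $\|\bar z\|^2\le\langle z_i',\bar z\rangle$, and hence $\|\bar z\|\le r$.

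\emph{A simulated run.} Run the method, but answer the call at time $t$ with truncated functions, obtained by deleting from $\psi_a$ and $h_i$ all affine pieces with index greater than $t$. These functions depend on $O$ only through the embedding of $E_1,\ldots,E_t$. Let $\Pi_{>t}$ be the projection onto $E_{t+1}+\cdots+E_{T+1}$. Given the seed and the embedding of $E_1,\ldots,E_t$, the remaining subspaces are uniformly distributed in the orthogonal complement. So a vector $e\in\mathbb R^d$ determined by these data satisfies
\[
\mathbb E\|\Pi_{>t}e\|^2\le\frac{d_0}{d-d_0}\|e\|^2
\]
conditionally on them. Fix $\eta'>0$. By Markov's inequality and a union bound, for large $d$ the following holds with probability at least $1-\beta$:
\begin{itemize}
\item $\|\Pi_{>t-1}e\|\le\eta'\|e\|$ for each component $e\in\mathbb R^d$ of a gradient query made at time $t$;
\item $\|\Pi_{>t}e\|\le\eta'\|e\|$ for each component $e$ of a minimizer returned at time $t$;
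\item $\|\Pi_{>T}e\|\le\eta'\|e\|$ for each component $e$ of the output.
\end{itemize}
We show that on this event the simulated answers are the true ones, provided that $\eta'$ is small enough, independently of $d$. The true functions are at least as large as the truncated ones. It therefore suffices to check that no deleted piece exceeds the truncated function at the minimizer of the truncated problem.

Consider a call of $h_i$, single or joint, at time $t$. A deleted piece differs from the piece with index $t$ by a constant not exceeding $-\eta$, plus a linear function of the components in $E_{t+1}+\cdots+E_{T+1}$. The minimizer lies in the bounded set $\dom h_i$, so this linear function is at most $\eta$ there when $\eta'$ is small.

Consider a call of $f_a$ at time $t$. Let $u$ be the $u$-part of the query, and let $u'$ be the proximal point of the truncated $\psi_a$ at $u$. Then $\|u-u'\|\le K$. Outside a ball of fixed radius, the piece $K\|\cdot\|-K'$ exceeds all the others. So we may assume that $u'$, and hence $u$, is bounded by a fixed constant. Let $t'\in\T_a$ with $t'>t$, and put $e=g_a^{t'}-g_a^t$. This vector has no components in $E_1,\ldots,E_{t-1}$, and its component in $E_t$ is $\xi_a^t-\alpha_a^t$. If $u'\ne0$, optimality gives
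\[
(1+\vartheta)u'=u-\sum_{k\in\T_a,\,k\le t}\theta_kg_a^k\qquad\text{with }\vartheta\ge0,\ \theta_k\in[0,1].
\]
Thus, for small $\eta'$,
\[
(1+\vartheta)\langle e,u'\rangle=\langle e,u\rangle+\theta_t\langle\alpha_a^t,\alpha_a^t-\xi_a^t\rangle\le\eta+\chi_a^t.
\]
So $\langle e,u'\rangle\le\eta+\chi_a^t$, and this is also true if $u'=0$. It follows that $S_a^{t'}(u')-\eta t'\le S_a^t(u')-\eta t$. Hence $u'$ is the true proximal point, and the simulated value and gradient are correct.

\emph{The output.} On the above event the true run is the simulated run. Let $x$ be its output. If $x\notin\dom F$, its error is infinite. Otherwise $K'\langle o_i^*,o_i\rangle\le\eta$ for small $\eta'$, and the pieces with index $T+1$ give
\[
h_i(x_i)\ge-\langle\xi_i,u_i\rangle-\langle z,y_i\rangle-\eta(T+2),\qquad f_a(x_{I_a})\ge\langle\xi_a,u_{I_a}\rangle-\tfrac12\|\xi_a\|^2-\eta(T+1).
\]
Add these inequalities, and use $\|z\|\le r$, $F(\bar x)\le F(x^*)$ and \eqref{Fstar}. We get
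\[
\Err(x)\ge\G-(n+p)(T+2)\eta,
\]
which exceeds $\delta$ if $\eta$ was chosen small enough. This holds with probability at least $1-\beta$ over $O$ and the seed. So for some fixed $O$ it holds with at least this probability over the seed.
\end{proof}

Lemmas \ref{lemup} and \ref{lemlow} together give our main result.

\begin{theorem}\label{main}
Let $n\ge2$ and $R,D,r>0$, and fix any groups and any schedule of calls of the $f_a$ and the $h_i$. The minimax error over the problems satisfying Assumption \ref{ass} is
\[
\E^*=\Gamma,
\]
the value of the semidefinite program \eqref{sdp}. If $\Gamma$ is finite, the deterministic method C-ADMM-M, run with a solution of \eqref{sdp}, has $\Err(\widehat x)\le\Gamma$ on every such problem. For $\delta<\Gamma$, every randomized method with this schedule has $\Err>\delta$ on suitable such problems with probability arbitrarily close to one. In particular, without smooth terms,
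\[
\E^*=rD\ \min_{\Lambda}\ \max_t\|\Pi\Lambda^t\|.
\]
\end{theorem}

\section{The price of majorization and the order of the blocks}\label{sec4}
We now evaluate \eqref{sdp} for the schedules that occur in practice. We shall repeatedly use the identity $\|\Pi\Lambda\|^2=\frac1n\sum_{i<j}(\Lambda_i-\Lambda_j)^2$. It shows that
\begin{equation}\label{lip}
\|\Pi\varphi(\Lambda)\|\le L\|\Pi\Lambda\|\quad\text{if $\varphi:\mathbb R\to\mathbb R$ is $L$-Lipschitz and acts on each coordinate.}
\end{equation}

Let $\kappa_0=0$ and $\kappa_k=1+\sqrt{1+\kappa_{k-1}^2}$, so that $\kappa_k^2-\kappa_{k-1}^2=2\kappa_k$. This is twice Nesterov's sequence, and $k+1\le\kappa_k\le k+1+\frac12\ln k$ for $k\ge1$. For $\delta>0$ put
\[
m(\delta):=\min\{m\mid\kappa_m^2\ge R^2/\delta\}.
\]
Thus $m(\delta)\sim R/\sqrt\delta$ as $\delta\to0$. Up to one step, $m(\delta)$ is the number of steps that the optimized gradient method \cite{KF} needs for a single smooth function with no constraint.

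\begin{theorem}\label{price}
Let each block form its own group. Let an iteration be any fixed sequence of calls which contains every $f_i$ exactly once and every $h_i$ at least once. Let $N(\delta)$ be the least number of iterations for which $\E^*\le\delta$. Let $N_0(\delta)$ be the same number for problems without smooth terms, with the gradient calls deleted. Then, for all $n\ge2$ and $R,D,r,\delta>0$,
\[
N_0(\delta)+m(\delta)-2\ \le\ N(\delta)\ \le\ N_0(\delta)+m(\delta)+4.
\]
\end{theorem}
\begin{proof}
Write $N_0=N_0(\delta)$ and $m=m(\delta)$. The number $N_0$ is finite, since in $N$ iterations every clock can be advanced by $1/N$ per iteration.

\emph{Lower bound.} Take a feasible point of \eqref{sdp} for $N$ iterations with objective at most $\delta$. Put $\ell=\varepsilon R^2/(2\delta)$, so that $0<rD\omega\le\delta(1-\ell)$. Fix a block, and let $M_k$ be the value of its sequence $M$ after $k$ iterations. The first and last rows and columns of $\Q$ give $(M_k-M_{k-1})^2\le2\varepsilon M_k$. By induction, $M_k\le\varepsilon\kappa_k^2/2$. By \eqref{Hall}, after $k$ iterations the clock is at most
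\[
M_k+\sqrt{2\varepsilon M_k}\le\varepsilon(\kappa_k^2/2+\kappa_k)\le\varepsilon\kappa_{k+1}^2/2.
\]
Since $\kappa_{m-1}^2<R^2/\delta$, all clocks are at most $\ell<1$ during the first $k=\max\{m-2,0\}$ iterations. Hence $N>k$, and $\max\{\Lambda_i^t-\ell,0\}/(1-\ell)$ are clocks for the last $N-k$ iterations. By \eqref{lip} their spread is at most $\omega/(1-\ell)\le\delta/(rD)$. So $N-k\ge N_0$.

\emph{Upper bound.} We first construct clocks that advance by exactly one in each iteration. Let an iteration have $P$ calls. Take clocks $\Lambda$ for $N_0$ iterations with $\|\Pi\Lambda^t\|\le\delta/(rD)$, and extend them to all $t\ge0$ by $\Lambda_i^{t+N_0P}=\Lambda_i^t+1$. Then $\Theta^t=\sum_{j=0}^{N_0-1}\Lambda^{t+jP}$ is nondecreasing, its $i$-th coordinate moves only at calls of $h_i$, and
\begin{equation}\label{Theta}
\Theta_i^{t+P}=\Theta_i^t+1,\qquad\|\Pi\Theta^t\|\le N_0\delta/(rD).
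\end{equation}
Among the translates of $\Theta$ by a constant vector that satisfy \eqref{Theta}, take one with the least $\|\Pi\Theta^0\|$. Suppose that $|(\Pi\Theta^0)_i|>1$ for some $i$. Then $(\Pi\Theta^t)_i$ is nonzero and has the same sign for all $t$. A small shift of $\Theta_i$ would then decrease every $\|\Pi\Theta^t\|$, which is a contradiction. After adding a common constant, we may therefore assume $\Theta^0\in[-3,-1]^n$.

Let $K=N_0+m+1$ and $N=K+3$. Let $\varphi$ be the continuous piecewise linear function with $\varphi(0)=0$ and slope $s_j$ on $[j-1,j]$, where
\[
s_1=1,\qquad s_j=\kappa_{\min\{j-1,m\}}\quad(2\le j\le K),\qquad s_j=0\quad\text{otherwise}.
\]
Since $\kappa_1+\cdots+\kappa_k=\kappa_k^2/2$, we have
\begin{equation}\label{phi}
\varphi(j)\ge1+s_j^2/2\quad(2\le j\le K),\qquad\varphi(K)=1+\kappa_m^2/2+N_0\kappa_m.
\end{equation}
Put $\varepsilon=1/\varphi(K)$, and use the clocks $\varepsilon\varphi(\Theta_i^t)$. They run from $0$ to $1$ in $N$ iterations. By \eqref{lip}, \eqref{Theta} and $R^2\le\delta\kappa_m^2$, the objective of \eqref{sdp} is at most $\varepsilon\delta(N_0\kappa_m+\kappa_m^2/2)\le\delta$.

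It remains to satisfy the matrix inequalities. At the $k$-th call of $f_i$ the clock equals $\varepsilon\varphi(k-1-\vartheta)$, where $\vartheta\in[0,3]$ depends only on $i$. This sequence is a convex combination of the sequences for two consecutive integer values of $\vartheta$. As the constraints are convex, it suffices to treat integer $\vartheta$. With $j=k-1-\vartheta$, we then have $\ell=\varepsilon\varphi(j)$, and we choose $\nu=M=\varepsilon\varphi(j+\frac12)$. The previous value of $M$ is $M_-=\varepsilon\varphi(j-\frac12)$, which is zero for $k=1$. Put $A=\ell-M_-$ and $B=M-\ell$, so that $\mu=A+B$. For scalars $w,\xi,\gamma,\alpha$,
\begin{align*}
\Q[w,\xi,\gamma,\alpha]={}&\varepsilon w^2+2w\big(A\alpha-B(\xi-\alpha)\big)+M(\xi-\alpha)^2+(1-M)(\gamma-\xi)^2\\
&+\big(M_-\alpha^2+M_-\gamma^2+\mu(\gamma-\alpha)^2\big).
\end{align*}
This is nonnegative if $A=B=0$, which covers $j<0$ and $j>K$. Otherwise the last bracket is at least $(M-\mu^2/M)\alpha^2$, and $M-\mu^2/M\ge M_-$. So it suffices to check that
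\begin{equation}\label{suff}
\frac{A^2}{M-\mu^2/M}+\frac{B^2}M\le\varepsilon,\qquad\text{with }0/0=0.
\end{equation}
By homogeneity we may check this with $\varepsilon=1$, $A=s_j/2$, $B=s_{j+1}/2$ and $M=\varphi(j+\frac12)$. For $j=0$ the left side is $\frac12$. For $j=1$ it is at most $\frac{1/4}{1/2}+\frac12=1$. For $2\le j<K$, \eqref{phi} gives $M\ge1+A^2+B^2\ge1+\mu^2/2$. As $\mu\ge2A$, we get $M^2-\mu^2\ge\mu^4/4\ge A^2\mu^2$, and the left side of \eqref{suff} equals
\[
\frac1M\Big(A^2+\frac{A^2\mu^2}{M^2-\mu^2}+B^2\Big)\le1.
\]
For $j=K$ we have $B=0$ and $M_-\ge1+2A^2-A\ge A^2$. Finally, in the original scale, the last value of $M$ is $1$ or $\varepsilon\varphi(K-\frac12)$. The inequality just proved gives $(1-M)^2\le\varepsilon M$ for it, so $H(1,M)\ge0$. By Lemma \ref{lemQ} this is the last constraint of \eqref{sdp}.
\end{proof}

We turn to the order in which the blocks are visited.

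\begin{theorem}\label{cyclic}
Consider problems with $n$ blocks and no smooth terms, and let $C_n=\sqrt{n(n^2-1)/12}$. Every schedule with $T$ calls has $\E^*\ge C_nrD/T$. The cyclic schedule $h_1,\ldots,h_n,h_1,\ldots$ with $T\ge n$ calls has
\[
\E^*\le\frac{C_n\,rD}{T-n+1},
\]
with equality if $n=2$.
\end{theorem}
\begin{proof}
Take clocks with spread at most $\omega$, and let each increment $\lambda$ of a clock $\Lambda_i$ take place continuously at unit speed. Then $q=\Pi\Lambda$ moves with velocity $\Pi e_i$, and the derivative of $\frac13\sum_jq_j^3$ is $q_i^2-\|q\|^2/n$. During the increment, $q_i$ is affine with slope $\varrho=1-1/n$. Also, $\|q\|^2$ is quadratic with leading coefficient $\varrho$ and is at most $\omega^2$ at both ends. Hence $\frac13\sum_jq_j^3$ increases by at least
\[
\frac{\varrho^2\lambda^3}{12}-\frac1n\Big(\lambda\omega^2-\frac{\varrho\lambda^3}6\Big)=\frac{n^2-1}{12n^2}\lambda^3-\frac{\lambda\omega^2}n.
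\]
We have $q=0$ at the start and at the end. The $T$ increments have sum $n$, so the sum of their cubes is at least $n^3/T^2$. Summing over all increments gives $\omega^2\ge C_n^2/T^2$.

For the cyclic schedule, set the clock visited at time $t$ to $\min\{1,t/(T-n+1)\}$. At time $t$ the clocks are then the numbers $j/(T-n+1)$, $j=t-n+1,\ldots,t$, truncated to $[0,1]$. A vector of $n$ consecutive integers has $\|\Pi\,\cdot\,\|=C_n$, so \eqref{lip} gives the upper bound.

If $n=2$, the two clocks differ by at most $\sqrt2\,\omega$. So the first and the last increments are at most $\sqrt2\,\omega$, and all others are at most $2\sqrt2\,\omega$. Their sum is $2$, whence $\omega\ge1/(\sqrt2(T-1))=C_2/(T-1)$.
\end{proof}

Theorems \ref{price} and \ref{cyclic} settle the iteration complexity of the two-block problem of \cite{LZX}, for the error \eqref{err}, to within a few iterations. If an iteration consists of the calls $f_1,h_1,f_2,h_2$, then
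\begin{equation}\label{two}
-2\ \le\ N(\delta)-\Big\lceil\frac{rD}{2\sqrt2\,\delta}+\frac12\Big\rceil-m(\delta)\ \le\ 4.
\end{equation}
Notice that the two costs add as iteration counts, and not as errors. An error bound of the form $rD/(\sqrt2(2N-1))+O(R^2/N^2)$ would make $N(\delta)-N_0(\delta)$ bounded as $\delta\to0$, and \eqref{two} rules this out.

Our last result concerns the sGS order \eqref{sgs}.

\begin{theorem}\label{sgsthm}
Let $n=2s$, $I_1=\{1,\ldots,s\}$ and $I_2=\{s+1,\ldots,2s\}$. The minimax error of $N$ iterations of \eqref{sgs} equals that of $N$ iterations $f_1,h_1,f_2,h_2$ for two blocks with the radii $(R,\sqrt sD,r)$. No method achieves a smaller worst-case error if each sGS sweep is replaced by a joint call of its group. The same holds without smooth terms, and in that case
\[
\E^*=\frac{\sqrt n\,rD}{2(2N-1)}.
\]
\end{theorem}
\begin{proof}
Let $\Gamma_{\rm sGS}$, $\Gamma_{\rm joint}$ and $\Gamma_2$ be the values of \eqref{sdp} for the order \eqref{sgs}, for its version with joint calls, and for two blocks with the radii $(R,\sqrt sD,r)$. Forgetting the times inside the sweeps shows that $\Gamma_{\rm joint}\le\Gamma_{\rm sGS}$. Given a feasible point for joint calls, let $L_1^t$ and $L_2^t$ be the means of the clocks in the two groups. The matrix inequalities hold for these means, because $\Q$ is affine in $\ell$. Also,
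\[
\|\Pi\Lambda^t\|\ge\sqrt{s/2}\,|L_1^t-L_2^t|,
\]
and the right side is $\sqrt s$ times the spread of the two clocks $L_1^t,L_2^t$. Hence $\Gamma_2\le\Gamma_{\rm joint}$.

Conversely, take a feasible point for two blocks whose clocks always differ by at most $\Delta$. Suppose that a call moves one clock from $L$ to $L'$, while the other equals $L''$. In the corresponding sGS sweep, move the clocks of the group to the median of $L,L',L''$ in the backward pass, and on to $L'$ in the forward pass. The block at the turning point takes both steps at once. The median of three numbers lies between any two of them, so at every time all $n$ clocks lie in an interval of length $\Delta$. Thus $\|\Pi\Lambda^t\|\le\sqrt n\,\Delta/2=\sqrt{s/2}\,\Delta$. At the gradient calls, all clocks of a group equal the corresponding two-block clock, so the matrix inequalities are unchanged. Hence $\Gamma_{\rm sGS}\le\Gamma_2$, and the three values coincide. The claims now follow from Theorem \ref{main}, Lemma \ref{lemlow} and Theorem \ref{cyclic}.
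\end{proof}

So the order \eqref{sgs} loses nothing against joint minimization, even when all blocks are nonsmooth and the sGS decomposition theorem does not apply. In particular, \eqref{two} holds for it with $D$ replaced by $\sqrt sD$. However, one of its iterations uses $2n-2$ subproblems. Without smooth terms, Theorems \ref{cyclic} and \ref{sgsthm} show that its minimax error exceeds that of the cyclic order with the same number $T$ of subproblems by a factor tending to $\sqrt{3(n-1)/(n+1)}$. Table \ref{tab} lists some values of these formulas.

\begin{table}[ht]
\centering
\caption{The limit of $T\E^*/(rD)$ as $T\to\infty$, for $n$ nonsmooth blocks and no smooth terms.}\label{tab}
\medskip
\begin{tabular}{l|c|cccc}
\hline
Order&Formula&$n=2$&$n=4$&$n=10$&$n=100$\\
\hline
Cyclic&$\sqrt{n(n^2-1)/12}$&0.707&2.236&9.083&288.7\\
sGS order \eqref{sgs}&$(n-1)\sqrt n/2$&0.707&3.000&14.23&495.0\\
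Ratio&$\sqrt{3(n-1)/(n+1)}$&1.000&1.342&1.567&1.715\\
\hline
\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec5}
For problems satisfying Assumption \ref{ass}, we have shown that one semidefinite program gives the exact minimax penalty gap of every fixed schedule of gradient evaluations and block subproblems, together with an optimal algorithm and hard instances. The program shows that majorizing separable smooth terms has an additive cost in iterations which, up to a constant, does not depend on the order or the number of the blocks. It also shows that two sGS sweeps of equal length are as good as joint minimization, although without smooth terms the cyclic order makes asymptotically better use of each subproblem when there are more than two blocks.

The scope of these results should be kept in mind. They are worst-case statements in large dimension, and the comparison of orders concerns problems in which every block may be nonsmooth. They bound the penalty gap of an averaged output, and they say nothing about the KKT residual or the convergence of the iterates of G-ADMM-M itself. The schedule is fixed in advance, whereas random orders are known to help for sums of many functions \cite{WS}. Exact formulas for random orders, and for majorizing operators that couple different blocks, are natural next questions. The practical performance of C-ADMM-M also remains to be tested.

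\end{document}
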